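# Extending strongly monotone Lipschitz mappings from a constraint set: the price in condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a $\kappa$-Lipschitzian and $\eta$-strongly monotone mapping on a subset of a real Hilbert space $H$ of dimension at least two, and let $Q=\kappa/\eta>1$. We ask how much the condition number $Q$ must grow when $F$ is extended to $H$. We construct an extension with condition number at most $Q^2+3$, and show that $Q^2$ is sometimes necessary. Quadratic growth is unavoidable on every nonempty closed convex set other than a point or $H$. For gradients that must remain gradients, on a closed convex set $C\ne H$ with nonempty interior, we determine exactly which constants can be guaranteed. They are described by a cross-ratio inequality that does not depend on $C$, and the optimal condition number is $(\frac14+o(1))Q\ln Q$ as $Q\to\infty$.

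**MSC:** 47H05; 47H09; 47J20; 54C20; 26B25

**Keywords:** strongly monotone mapping; Lipschitz extension; condition number; smooth convex function; regularization; triple hierarchical variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $C\subset H$ is nonempty, closed and convex. For a nonempty set $E\subset H$ and $0\le\eta\le\kappa$, let $\mathcal M_E(\eta,\kappa)$ consist of the mappings $F:E\to H$ with
$$
\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad \|Fx-Fy\|\le\kappa\|x-y\|,\qquad\forall x,y\in E.
$$
When $\eta>0$, the ratio $Q=\kappa/\eta$ is called the *condition number*.

Suppose $C$ has nonempty interior. Call $f:C\to\mathbb R$ *smooth* if it is continuous on $C$ and Fréchet differentiable in the interior, and $\nabla f$ extends continuously to $C$. For real numbers $\eta<\kappa$, let $\mathcal G_C(\eta,\kappa)$ consist of the smooth functions with
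$$
\eta\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\kappa\|x-y\|^2,\qquad\forall x,y\in C.
$$
For $\eta\ge0$ this is equivalent to $\nabla f\in\mathcal M_C(\eta,\kappa)$; see Lemma 2.4.

Both kinds of data occur in the triple hierarchical variational inequality of Ceng, Wong and Yao [1]. Its two upper levels are governed by $\mu F-\gamma S$ and $\mu F-\gamma V$, where $\mu,\gamma>0$. The nonexpansive mapping $S$ and the contraction $V$ are given on $H$, whereas $F\in\mathcal M_C(\eta,\kappa)$ is given only on $C$. Nevertheless, the proofs of [1, Theorems 3.1 and 3.2] treat both combinations as mappings on $H$, with the constants that $F$ has on $C$. The lowest level involves a convex function $f$ on $C$ with $L$-Lipschitzian gradient. Its regularization $f_\alpha=f+\frac\alpha2\|\cdot\|^2$ is likewise handled by results stated on $H$. Those arguments need the data only at points of $C$, but they raise the question of whether such data really come from the whole space.

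Each of the two conditions on $F$ can be preserved separately. The Lipschitz condition is preserved by the Kirszbraun–Valentine theorem [2, 3]. Strong monotonicity is preserved by a maximal monotone extension [4], which may be set-valued and need not have full domain. Ryu, Taylor, Bergeling and Giselsson [5, Section 2.2] showed, with three collinear points, that the two conditions cannot always be preserved together.

A finite bound follows from the familiar fact that $I-(\eta/\kappa^2)F$ is a contraction with constant $q=\sqrt{1-Q^{-2}}$. Extending this contraction yields the condition number
$$
\frac{1+q}{1-q}=\Big(Q+\sqrt{Q^2-1}\Big)^2\sim4Q^2. \tag{1.1}
$$
Compare the extension of strongly biLipschitz mappings by Azagra, Le Gruyer and Mudarra [6].

For functions, Wells [7] and Le Gruyer [8] characterized the values and gradients that have an extension with a prescribed Lipschitz constant for the gradient. Le Gruyer and Phan [9] compared this constant with the Lipschitz constant of the given gradient. Drori [10] found a smooth convex function on an open convex set that has no convex extension with the same constant. To our knowledge, the size of the unavoidable loss has not been determined in either setting.

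### The problem to study

Call $(\eta',\kappa')$ *admissible for $\mathcal M_E(\eta,\kappa)$* if every member of this class has an extension in $\mathcal M_H(\eta',\kappa')$. Define admissibility for $\mathcal G_C(\eta,\kappa)$ in the same way, with extensions in $\mathcal G_H(\eta',\kappa')$. Which pairs are admissible? In particular, for $Q>1$, how large are
$$
\begin{aligned}
\Lambda_E(Q)&=\inf\{\kappa'/\eta':\ \eta'>0,\ (\eta',\kappa')\text{ is admissible for }\mathcal M_E(1,Q)\},\\
\Lambda^\nabla_C(Q)&=\inf\{\kappa'/\eta':\ \eta'>0,\ (\eta',\kappa')\text{ is admissible for }\mathcal G_C(1,Q)\}?
\end{aligned}
$$

Theorem 3.1 gives
$$
Q^2\le\sup_E\Lambda_E(Q)\le Q^2+3,
$$
and $\Lambda_C(Q)\ge1+0.84(Q-1)^2$ whenever $C$ is neither a point nor $H$. Theorem 3.2 identifies all admissible pairs for $\mathcal G_C(\eta,\kappa)$ when $C\neq H$ has nonempty interior. For these sets it yields $\Lambda_C^\nabla(Q)\sim\frac14Q\ln Q$.

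## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$. We use the standard fact that a Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative.

**Lemma 2.1** (see [2, 3]) *Every $\ell$-Lipschitzian mapping from a subset of $H$ into $H$ has an $\ell$-Lipschitzian extension to $H$.*

**Lemma 2.2** (see [4, 11]) *The graph of every monotone mapping is contained in the graph of a maximal monotone operator $M:H\to2^H$. For each $b>0$, the mapping $(bI+M)^{-1}$ is single-valued, defined on all of $H$, and $\frac1b$-Lipschitzian.*

**Lemma 2.3** (see [7, 8]) *Let $h:E\to\mathbb R$, $g:E\to H$ and $\lambda>0$. There is a differentiable function $\tilde h:H\to\mathbb R$ with $\lambda$-Lipschitzian gradient such that $\tilde h=h$ and $\nabla\tilde h=g$ on $E$ if and only if, for all $x,y\in E$,*
$$
h(y)-h(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\frac\lambda4\|y-x\|^2-\frac1{4\lambda}\|g(y)-g(x)\|^2.
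$$

The next lemma is a form of the Baillon–Haddad theorem on convex sets; compare [12].

**Lemma 2.4** *Let $C$ have nonempty interior, let $\eta<\kappa$, and put $m=\frac{\kappa+\eta}2$ and $r=\frac{\kappa-\eta}2$. A smooth function $f$ belongs to $\mathcal G_C(\eta,\kappa)$ if and only if $\nabla f-mI$ is $r$-Lipschitzian on $C$.*

*Proof* Put $h=f-\frac m2\|\cdot\|^2$. Membership means that
$$|\langle\nabla h(x)-\nabla h(y),x-y\rangle|\le r\|x-y\|^2,\qquad\forall x,y\in C,$$
which follows from the Lipschitz condition.

Conversely, assume this inequality and fix interior points $x,y$. Restrict $h$ to an affine plane through $x$ and $y$ that is parallel to $\nabla h(x)-\nabla h(y)$. Near the segment $[x,y]$, the mollifications of this restriction satisfy the same inequality. Their Hessians are symmetric, and hence have norm at most $r$. Integrating along the segment and passing to the limit gives $\|\nabla h(x)-\nabla h(y)\|\le r\|x-y\|$. Continuity extends this to $C$. □

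**Lemma 2.5** *Suppose $C$ is neither a point nor $H$. After a translation of $C$, we have $0\in C$, and there are orthonormal vectors $e_1,e_2$ such that*
$$
C\subset\{x:\langle x,e_2\rangle\le0\},\qquad \operatorname{dist}(te_1,C)=o(|t|)\quad\text{as }t\to0. \tag{2.1}
$$
*In particular, $\operatorname{dist}(te_1,\varepsilon^{-1}C)\to0$ as $\varepsilon\downarrow0$, for every $t\in\mathbb R$.*

*Proof* Let $p$ be the projection of a point outside $C$, and put $N=\{x:P_Cx=p\}$. Then $N\setminus\{p\}$ is a nonempty, proper, relatively closed subset of the connected set $H\setminus\{p\}$. It is therefore not open. Since it is disjoint from $C$, some segment $x(s)$, $0\le s\le1$, lies outside $C$, starts in $N$ and ends outside $N$.

The Lipschitz curve $p(s)=P_Cx(s)$ is not constant, so $p'(s_0)$ exists and is nonzero for some $s_0\in(0,1)$. Translate so that $p(s_0)=0$, and let $e_1,e_2$ be the unit vectors along $p'(s_0)$ and $x(s_0)$, respectively. The projection inequality gives the inclusion in (2.1), and differentiability at $s_0$ gives the distance estimate. Finally, $\langle p(s),e_2\rangle$ is maximal at $s_0$, so $e_1\perp e_2$. □

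**Notations** With $e_1,e_2$ as above, put $\Pi x=(\langle x,e_1\rangle,\langle x,e_2\rangle)$, and let $\Pi^*$ be the adjoint of $\Pi$. Thus $\Pi$ maps $C$ into the half-plane $D=\{(t,y)\in\mathbb R^2:y\le0\}$.

The next two lemmas supply the examples for our lower bounds.

**Lemma 2.6** *There is a positively homogeneous, monotone and nonexpansive mapping $\Phi:D\to\mathbb R^2$ with $\Phi(\pm1,0)=(0,\tanh\frac\pi2)$.*

*Proof* For $\varrho\ge0$ and $|\phi|\le\pi/2$, set
$$
\Phi(\varrho\sin\phi,-\varrho\cos\phi)=\varrho\,\omega\,(\cos\phi,\sin\phi),\qquad\omega=\tanh\phi.
$$
In the orthonormal frame $(\sin\phi,-\cos\phi)$, $(\cos\phi,\sin\phi)$, the derivative at an interior point is
$$
\begin{pmatrix}0&-\omega\\ \omega&1-\omega^2\end{pmatrix}.
$$
Its symmetric part is positive semidefinite, and its singular values are $1$ and $\omega^2$. Integration along segments, together with continuity at the boundary, proves the claim. □

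**Lemma 2.7** *There is $h_0\in\mathcal G_D(-1,1)$ such that*
$$
\nabla h_0(\sinh\sigma,0)=(-\cosh\sigma,\ \sigma),\qquad\forall\sigma\in\mathbb R. \tag{2.2}
$$

*Proof* On the half-plane $y<\frac12$, put $R=\sqrt{t^2+1-2y}$, so that $R>|t|$. The field
$$
\big(-R,\ y+\ln(t+R)\big)
$$
has both cross derivatives equal to $1/R$. It is therefore the gradient of a function $h_0$, and (2.2) holds. Moreover,
$$
I-\nabla^2h_0=\frac1R\begin{pmatrix}t+R&-1\\-1&(t+R)^{-1}\end{pmatrix}
$$
is positive semidefinite of rank one. For $y\le0$ we have $(t+R)^{-1}=\frac{R-t}{1-2y}\le R-t$, so its trace is at most $2$. Hence $-I\preceq\nabla^2h_0\preceq I$ on $D$. □

**Lemma 2.8** *For $u>1$, $b\ge0$ and $p\in\mathbb R$,*
$$
\int_0^p\sqrt{s^2+b^2}\,ds\le\frac u2p^2+\frac{b^2}2\operatorname{arcoth}u.
$$

*Proof* The case $b=0$ is clear, so let $b>0$. The integral minus $up^2/2$ has derivative $\sqrt{p^2+b^2}-up$. This derivative is decreasing and vanishes at $p=b\sinh A$, where $A=\operatorname{arcoth}u$. At that point the integral is $\frac{b^2}2(\sinh A\cosh A+A)$, while $\frac u2p^2=\frac{b^2}2\sinh A\cosh A$. □

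## 3 Main results

Let $0<\eta<\kappa$, $F\in\mathcal M_E(\eta,\kappa)$ and $0<\delta\le\eta/2$. For $x\in H$, define $\widetilde Fx$ by the implicit scheme
$$
\begin{cases}
p_x=(bI+M)^{-1}(ax+Gp_x),\\
q_x=ax+Gp_x-bp_x,\\
\widetilde Fx=\eta x+q_x.
\end{cases} \tag{3.1}
$$
The ingredients are as follows:

- $a=\frac{\kappa^2-\eta^2}{4\delta}$, $b=a+2\delta$ and $\ell=\sqrt{\kappa^2-\eta^2+4\delta^2}$;
- $M$ is a maximal monotone extension of $F-\eta I$;
- $G:H\to H$ is an $\ell$-Lipschitzian extension of $F-(\eta-2\delta)I$.

**Theorem 3.1** *Let $0<\eta<\kappa$ and $Q=\kappa/\eta$.*

(i) *For every nonempty $E\subset H$, every $F\in\mathcal M_E(\eta,\kappa)$ and every $\delta\in(0,\eta/2]$, scheme (3.1) defines an extension*
$$
\widetilde F\in\mathcal M_H\Big(\eta-\delta,\ \eta+2\delta+\frac{\kappa^2-\eta^2}{4\delta}\Big).
$$

(ii) *Suppose $C$ is neither a point nor $H$. Put $s=\sqrt{\kappa^2-\eta^2}$ if $C$ lies in a closed hyperplane, and $s=(\kappa-\eta)\tanh\frac\pi2$ otherwise. There is $F\in\mathcal M_C(\eta,\kappa)$ which can have an extension in $\mathcal M_H(\eta',\kappa')$ only if*
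$$
\eta'<\eta\qquad\text{and}\qquad\kappa'\ge\eta'+\frac{s^2}{4(\eta-\eta')}.
$$

(iii) *For every nonempty $E$ we have $\Lambda_E(Q)\le Q^2+3$. For $C$ as in* (ii),
$$
\Lambda_C(Q)\ge1+\tanh^2(\pi/2)\,(Q-1)^2,
$$
*and $\Lambda_C(Q)\ge Q^2$ if in addition $C$ lies in a closed hyperplane.*

*Proof* The argument has four steps.

**Step 1.** *The scheme is well defined and extends $F$.*

The mapping $F-\eta I$ is monotone, so $M$ exists by Lemma 2.2. Put $c=\eta-2\delta\ge0$. For $x,y\in E$,
$$
\|Fx-Fy-c(x-y)\|^2\le(\kappa^2-2c\eta+c^2)\|x-y\|^2=\ell^2\|x-y\|^2.
$$
Thus $G$ exists by Lemma 2.1. The constants satisfy
$$
\ell^2=4\delta(a+\delta)=b^2-a^2. \tag{3.2}
$$
In particular $\ell<b$. Hence $p\mapsto(bI+M)^{-1}(ax+Gp)$ is a contraction of $H$, and it has a unique fixed point $p_x$. By construction, $q_x\in Mp_x$.

If $x\in E$, then $ax+Gx-bx=Fx-\eta x\in Mx$. Therefore $p_x=x$ and $\widetilde Fx=Fx$.

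**Step 2.** *The bounds in* (i) *hold.*

Fix $x,y\in H$ and write
$$
X=x-y,\qquad p=p_x-p_y,\qquad q=q_x-q_y,\qquad w=aX-q.
$$
By (3.1), $bp-w=Gp_x-Gp_y$, so $\|bp-w\|\le\ell\|p\|$. In view of (3.2),
$$
\|a^2p-bw\|^2-\ell^2\|w\|^2=a^2\big(\|bp-w\|^2-\ell^2\|p\|^2\big)\le0.
$$
The monotonicity of $M$ now gives
$$
0\le a^2\langle q,p\rangle=b\langle q,w\rangle+\langle q,a^2p-bw\rangle\le b\langle q,w\rangle+\ell\|q\|\|w\|. \tag{3.3}
$$
Both bounds follow from (3.3) and $aX=q+w$. First,
$$
a^2\|X\|^2\ge\|q\|^2-\frac{2\ell}b\|q\|\|w\|+\|w\|^2\ge\Big(1-\frac{\ell^2}{b^2}\Big)\|q\|^2=\frac{a^2}{b^2}\|q\|^2.
$$
Thus $\|q\|\le b\|X\|$, and $\widetilde F$ is $(\eta+b)$-Lipschitzian. Second,
$$
\begin{aligned}
a^2\big(\langle q,X\rangle+\delta\|X\|^2\big)
&=(a+\delta)\|q\|^2+b\langle q,w\rangle+\delta\|w\|^2\\
&\ge(a+\delta)\|q\|^2-\ell\|q\|\|w\|+\delta\|w\|^2\\
&=\big(\sqrt{a+\delta}\,\|q\|-\sqrt\delta\,\|w\|\big)^2\ge0.
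\end{aligned}
$$
Thus $\widetilde F$ is $(\eta-\delta)$-strongly monotone.

**Step 3.** *Assertion* (ii) *holds.*

Suppose first that $C$ lies in a closed hyperplane $K$. Translate the midpoint of a nontrivial segment of $C$ to $0$. Let $e_1$ be a unit vector along that segment, and let $e_2$ be a unit normal to $K$. Then (2.1) holds. Define
$$
Fx=\eta x+s|\langle x,e_1\rangle|e_2,\qquad x\in K.
$$
Since $e_2\perp K$ and $\eta^2+s^2=\kappa^2$, we have $F\in\mathcal M_K(\eta,\kappa)$.

Otherwise apply Lemma 2.5, let $K=\Pi^{-1}(D)$, and define
$$
Fx=\eta x+(\kappa-\eta)\Pi^*\Phi(\Pi x),\qquad x\in K.
$$
Lemma 2.6 gives $F\in\mathcal M_K(\eta,\kappa)$.

In both cases $K$ is a cone containing $C$, the mapping $F$ is positively homogeneous, and
$$
F0=0,\qquad F(\pm e_1)=\pm\eta e_1+se_2.
$$
Let $\widetilde F\in\mathcal M_H(\eta',\kappa')$ extend $F|_C$. By (2.1), there are points $z_\varepsilon^\pm\in\varepsilon^{-1}C$ with $z_\varepsilon^\pm\to\pm e_1$ as $\varepsilon\downarrow0$. Fix $t>0$ and put $v_\varepsilon=\varepsilon^{-1}\widetilde F(\varepsilon te_2)$. Then $\|v_\varepsilon\|\le\kappa't$ and
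$$
\langle v_\varepsilon-Fz_\varepsilon^\pm,\ te_2-z_\varepsilon^\pm\rangle\ge\eta'\|te_2-z_\varepsilon^\pm\|^2.
$$
Add these two inequalities and let $\varepsilon\downarrow0$. Since $z_\varepsilon^++z_\varepsilon^-\to0$, we obtain
$$
(\kappa'-\eta')t^2-st+(\eta-\eta')\ge0,\qquad\forall t>0.
$$
As $s>0$, small values of $t$ show that $\eta'<\eta$. The choice $t=2(\eta-\eta')/s$ then gives the bound on $\kappa'$.

**Step 4.** *Assertion* (iii) *holds.*

For $\delta=\eta/2$, the constants in (i) are $\eta/2$ and $(\kappa^2+3\eta^2)/(2\eta)$. Their ratio is $Q^2+3$. Conversely, if $\eta'>0$, then (ii) gives
$$
\frac{\kappa'}{\eta'}\ge1+\frac{s^2}{4\eta'(\eta-\eta')}\ge1+\frac{s^2}{\eta^2}.
$$
Substituting the two values of $s$ yields the two lower bounds. □

For gradients the admissible pairs can be determined completely.

**Theorem 3.2** *Suppose $C\ne H$ has nonempty interior.*

(i) *Let $\eta<\kappa$ and $\eta'<\kappa'$ be real numbers. Every $f\in\mathcal G_C(\eta,\kappa)$ has an extension in $\mathcal G_H(\eta',\kappa')$ if and only if*
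$$
\eta'<\eta,\qquad\kappa<\kappa',\qquad
\ln\frac{(\kappa-\eta')(\kappa'-\eta)}{(\eta-\eta')(\kappa'-\kappa)}\le4\,\frac{\kappa'-\eta'}{\kappa-\eta}. \tag{3.4}
$$

(ii) *The quantity $\Lambda_C^\nabla(Q)$ is the same for all such $C$. It is at least $1+\frac14(Q-1)\ln Q$ for every $Q>1$, and*
$$
\lim_{Q\to\infty}\frac{\Lambda_C^\nabla(Q)}{Q\ln Q}=\frac14.
$$

*Proof* **Step 1.** *Reduction to a two-point inequality.*

Let $m,r$ be as in Lemma 2.4, and put
$$
u=\frac{m-\eta'}r,\qquad v=\frac{\kappa'-m}r,\qquad\lambda=\frac{u+v}2>0,\qquad c=\frac{v-u}2.
$$
The substitution $f=\frac m2\|\cdot\|^2+rh$ turns the problem into that of extending $h\in\mathcal G_C(-1,1)$ to a member of $\mathcal G_H(-u,v)$. Condition (3.4) becomes
$$
u>1,\qquad v>1,\qquad\operatorname{arcoth}u+\operatorname{arcoth}v\le u+v. \tag{3.5}
$$
For $x,y\in C$, write
$$
X=y-x,\qquad Y=\nabla h(y)-\nabla h(x),\qquad
W=h(y)-h(x)-\tfrac12\langle\nabla h(x)+\nabla h(y),X\rangle.
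$$
The quantity $W$ does not change when $\frac c2\|\cdot\|^2$ is subtracted from $h$. Also, a continuously differentiable extension has the same gradient as $h$ on $C$, because $C$ is the closure of its interior. By Lemmas 2.3 and 2.4, the required extension therefore exists if and only if
$$
W+\frac1{4\lambda}\|Y-cX\|^2\le\frac\lambda4\|X\|^2,\qquad\forall x,y\in C. \tag{3.6}
$$
An equivalent form of this inequality is
$$
2(u+v)W\le\langle uX+Y,\ vX-Y\rangle. \tag{3.7}
$$

**Step 2.** *Condition (3.5) is sufficient.*

By continuity, it is enough to prove (3.6) for distinct interior points $x,y$. Put $d=\|X\|$, $e=X/d$ and $g(t)=d^{-1}\nabla h(x+tX)$. Lemma 2.4 gives $\|g'(t)\|\le1$ almost everywhere. Integration, by parts in the second identity, gives
$$
\frac Yd=\int_0^1g'(t)\,dt,\qquad
\frac W{d^2}=\int_0^1\big(\tfrac12-t\big)\langle g'(t),e\rangle\,dt.
$$
Set
$$
w=\frac{Y-cX}{2\lambda d},\qquad z=\langle w,e\rangle,\qquad b=\|w-ze\|.
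$$
Since $\frac{\|Y-cX\|^2}{4\lambda d^2}=\langle w,\frac Yd-ce\rangle-\lambda\|w\|^2$, we have
$$
\frac1{d^2}\Big(W+\frac{\|Y-cX\|^2}{4\lambda}\Big)
=\int_0^1\big\langle g'(t),\,w+(\tfrac12-t)e\big\rangle\,dt-cz-\lambda(z^2+b^2). \tag{3.8}
$$
By Lemma 2.8 and (3.5), the integral in (3.8) is at most
$$
\begin{aligned}
\int_0^1\big\|w+(\tfrac12-t)e\big\|\,dt
&=\int_0^{1/2+z}\sqrt{s^2+b^2}\,ds+\int_0^{1/2-z}\sqrt{s^2+b^2}\,ds\\
&\le\frac v2\big(\tfrac12+z\big)^2+\frac u2\big(\tfrac12-z\big)^2+\frac{b^2}2(\operatorname{arcoth}u+\operatorname{arcoth}v)\\
&\le\frac\lambda4+cz+\lambda(z^2+b^2).
\end{aligned}
$$
Substitution into (3.8) proves (3.6).

**Step 3.** *Condition (3.5) is necessary.*

Suppose every member of $\mathcal G_C(-1,1)$ has an extension in $\mathcal G_H(-u,v)$, and assume for the moment that $u,v>1$. These classes are invariant under translations and under the rescaling $h\mapsto\varepsilon^2h(\cdot/\varepsilon)$. We may therefore place $C$ as in Lemma 2.5, and each set $\varepsilon^{-1}C$ has the same extension property.

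Take $h=h_0\circ\Pi$, with $h_0$ from Lemma 2.7. Its restriction to $\varepsilon^{-1}C$ belongs to $\mathcal G_{\varepsilon^{-1}C}(-1,1)$. Hence (3.7) holds for all pairs in $\varepsilon^{-1}C$. The function $h$ does not depend on $\varepsilon$, so Lemma 2.5 and continuity show that (3.7) holds for all pairs on the line $\mathbb Re_1$.

Put $A=\operatorname{arcoth}v$, $B=\operatorname{arcoth}u$ and $\Sigma=A+B$. Choose $x=-(\sinh A)e_1$ and $y=(\sinh B)e_1$. By (2.2),
$$
X=(\sinh A+\sinh B)e_1,\qquad Y=(\cosh A-\cosh B)e_1+\Sigma e_2,
$$
and
$$
W=-\int_{-A}^B\cosh^2\sigma\,d\sigma+\tfrac12(\cosh A+\cosh B)(\sinh A+\sinh B)=\tfrac12(\sinh\Sigma-\Sigma).
$$
Furthermore,
$$
uX+Y=\frac{\sinh\Sigma}{\sinh B}e_1+\Sigma e_2,\qquad
vX-Y=\frac{\sinh\Sigma}{\sinh A}e_1-\Sigma e_2,\qquad
u+v=\frac{\sinh\Sigma}{\sinh A\sinh B}.
$$
Thus (3.7) reads
$$
(u+v)(\sinh\Sigma-\Sigma)\le(u+v)\sinh\Sigma-\Sigma^2.
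$$
This says that $\Sigma\le u+v$, which is (3.5).

It remains to exclude $u\le1$ and $v\le1$. The extension property persists when $u$ or $v$ is increased. If $u\le1$, then (3.5) would hold for every pair $(u',\max\{v,2\})$ with $u'>1$. This fails as $u'\downarrow1$. The case $v\le1$ is symmetric, and (i) is proved.

**Step 4.** *Assertion* (ii) *holds.*

Independence of $C$ follows from (i). Take $\eta=1$ and $\kappa=Q$. If $(\eta',\kappa')$ is admissible and $\eta'>0$, then $\eta'<1$, and the cross-ratio in (3.4) is at least $(Q-\eta')/(1-\eta')\ge Q$. Therefore
$$
\frac{\kappa'}{\eta'}\ge1+\kappa'-\eta'\ge1+\frac14(Q-1)\ln Q.
$$
For the upper bound, fix $\varepsilon\in(0,1)$ and take
$$
\eta'=1-\varepsilon,\qquad\kappa'=1+\frac Q4\ln\frac{2Q}\varepsilon.
$$
For large $Q$ we have $\kappa'\ge2Q$. The cross-ratio is then at most $2Q/\varepsilon$, so (3.4) holds. Consequently,
$$
\limsup_{Q\to\infty}\frac{\Lambda_C^\nabla(Q)}{Q\ln Q}\le\frac1{4(1-\varepsilon)}.
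$$
Letting $\varepsilon\downarrow0$ gives the stated limit. □

**Remark 3.3** We return to the data of [1].

(a) Let $\kappa>\eta$ and $0<\gamma<\mu\eta$. This includes the range $0<\gamma\le1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$ used there. Apply (3.1) with $\delta=\min\{\eta/2,\ \eta-\gamma/\mu\}$. Then $\mu\widetilde F-\gamma S$ is monotone and $\mu\widetilde F-\gamma V$ is strongly monotone on all of $H$, and the triple hierarchical problem is unchanged. At $\gamma=\mu\eta$ this can fail. For $S=I$ and the mapping of Theorem 3.1(ii), no Lipschitzian extension makes $\mu\widetilde F-\gamma S$ monotone.

(b) Let $C\ne H$ have nonempty interior, and let $\alpha,L>0$. By Theorem 3.2, the function $f_\alpha$ has a convex extension with $L'$-Lipschitzian gradient for every $f\in\mathcal G_C(0,L)$ exactly when
$$
L'>L+\alpha,\qquad\ln\frac{(L+\alpha)(L'-\alpha)}{\alpha(L'-L-\alpha)}\le\frac{4L'}L.
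$$
The least such $L'$ gives equality and tends to infinity as $\alpha\downarrow0$. For fixed $L$ it therefore equals $\frac L4\ln\frac L\alpha+o(1)$. Without regularization, no finite $L'$ works for all $f$.

**Remark 3.4** Convexity of $f$ is not required in Theorem 3.2. For example, take $\eta=-\kappa$ and $\eta'=-\kappa'$. Then $u=v=\kappa'/\kappa$, and (3.5) reduces to $u\tanh u\ge1$. Thus, on every closed convex set $C\ne H$ with nonempty interior, a smooth function with $\kappa$-Lipschitzian gradient has an extension with $u_0\kappa$-Lipschitzian gradient, where
$$
u_0\tanh u_0=1,\qquad u_0=1.19967\ldots
$$
No smaller factor works for all such functions on any of these sets.

**Remark 3.5** The two theorems compare with earlier work as follows.

(a) Theorem 3.1(i) lowers the bound (1.1) from about $4Q^2$ to $Q^2+3$. The gain comes from coupling a Lipschitz extension and a maximal monotone extension in (3.1). For each $\delta\le\eta/2$, part (ii) shows that the Lipschitz constant in (i) is within $3\delta$ of the best constant valid on all sets.

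(b) The hyperplane example in Theorem 3.1(ii) adapts the three-point example of [5]. Testing it at a point off the line makes the obstruction quantitative. Lemma 2.6 then carries the obstruction to every closed convex set other than a point or $H$.

(c) Theorem 3.2 gives the exact extent of the failure exhibited by Drori [10]. Deriving two-point inequalities from local information along a segment is also an idea of that paper. The additions here are the closed form (3.4), the extremal function of Lemma 2.7, and the independence of the domain.

(d) The logarithm is the cost of remaining a gradient. Indeed, if $\eta\ge0$ and $f\in\mathcal G_C(\eta,\kappa)$, then Lemmas 2.4 and 2.1, applied to $\nabla f-mI$, extend $\nabla f$ to a member of $\mathcal M_H(\eta,\kappa)$ with no loss.

(e) For general mappings, we have not determined where $\sup_E\Lambda_E(Q)-Q^2$ lies in $[0,3]$. For a fixed $C\ne H$ with nonempty interior, we know only that the limit points of $\Lambda_C(Q)/Q^2$ as $Q\to\infty$ lie in $[\tanh^2(\pi/2),1]$.
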